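# Mixture Proportion Estimation and PU Learning: The Gap to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a classification problem that can be solved efficiently from positive and negative examples, we might hope that positive and unlabeled (PU) examples would do equally well. Whether they do was left open in the first papers on PU learning. We show that they do not, assuming the hardness of either worst-case lattice problems or learning parity with noise. We then locate the gap.

- It lies entirely in *Mixture Proportion Estimation* (MPE). For every concept class, estimating the class prior, training a pure top bin, and learning the whole classifier are equivalent in polynomial time.
- It is absent for statistical query algorithms, even with no information about the prior. This answers a second question from the same early work.
- It cannot be derived in a black-box manner from one-way functions or from public-key encryption. The same barrier holds for random classification noise.

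## 1 Introduction

When the negative examples in a training set are replaced by unlabeled ones, what is lost? Statistically, rather little. If the classes are separable, polynomially many positive and unlabeled examples determine both the fraction $\alpha$ of positives and an accurate classifier [4]. Yet PU methods continue to trail Positive-versus-Negative (PvN) training in practice.

Garg et al. [1] attack this gap with an alternating procedure, (TED)$^n$. It estimates $\alpha$ from the top bin of a classifier by Best Bin Estimation (BBE), discards that fraction of the unlabeled data, and retrains. Their guarantee for BBE assumes that a nearly pure top bin has already been trained. They leave open when such a bin can be obtained, and how far the gap can be narrowed.

Their method suggests an optimistic picture. Estimating one number needs only a small pure bin, a small pure bin should be easier to find than a whole classifier, and a supervised learner can finish once the hidden positives are gone.

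In this paper, we test that picture against all polynomial-time algorithms.

**(i) The gap cannot be closed.** Complements of linear subspaces are learnable from PvN data by Gaussian elimination. Under standard assumptions they admit neither efficient MPE nor efficient PU learning (Theorem 1, Corollary 1). Under a somewhat stronger assumption, no efficient PU learner beats a constant prediction at any fixed $\alpha$ (Theorem 2).

**(ii) The small pure bin is the whole problem.** Any efficient MPE routine can be turned into an efficient PU learner by an alternating procedure with proven convergence (Theorem 3). Statistical query learners always transfer to PU data (Proposition 1).

**(iii) Generic cryptography cannot produce the gap.** One-way functions and encryption are the usual tools for separating learning models. If a class and its supervised learner use them only as black boxes, then polynomially many calls also suffice for PU learning (Theorem 4).

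Our results concern separable classes and the boundary of polynomial time. The hard class is algebraic, and we do not claim that it explains the accuracy gaps measured on image benchmarks.

## 2 Related Work

Denis [2] introduced the PU model. Denis, Gilleron and Letouzey [3] established the inclusions
$$\mathrm{POSQ}\subseteq \mathrm{SQ}\subsetneq \mathrm{POSEX}\subseteq \mathrm{PAC}.$$
Here POSEX and POSQ are the classes efficiently learnable from PU examples and from statistical queries to PU data. They left open whether the first and last inclusions are equalities. To our knowledge both questions have remained open. We show that the first is an equality and that the last, conditionally, is strict.

Later theory has mainly addressed identifiability and rates [5, 6], risk comparisons with PvN learning [7], and label complexity [8]. Ramaswamy et al. [9] give an efficient estimator under a kernel separability condition, and argue that fitting a class-probability model is a roundabout way to obtain one number. Theorem 3 shows that a distribution-free estimator already contains a classifier.

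Parities separate PAC learning from learning with random classification noise, by assumption [10]. They do not settle our question, since they belong to POSEX [3]. Our hard distributions have the form of *learning subspaces with noise*, which Dodis, Kalai and Lovett [11] proposed as a hardness assumption. Chen, De and Vijayaraghavan [12] relate mixtures of nested subspaces to noisy parity. Here the two components must also be disjoint, and the positive one must be samplable without the secret. We obtain both properties by an elementary rerandomization of a kind familiar in cryptography, and claim no novelty for that step.

Theorem 3 combines the hybrid argument used by Vadhan [13] for refutation with boosting by branching programs [14, 15]. Theorem 4 builds on the heavy-query method of Impagliazzo and Rudich [16]. The new difficulty is that the supervised learner cannot be run, because no correctly labeled training set is available. We recover its query probabilities by applying the unbiased correction of Natarajan et al. [17] to all its inputs at once. A barrier in a similar spirit is known for pseudorandom codes [18].

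## 3 Problem Setup

A concept class $\mathcal C$ consists of subsets of an input space whose points have $d$-bit descriptions. An *instance* consists of a concept $C\in\mathcal C$, distributions with $P_p(C)=1$ and $P_n(C)=0$, and a prior $\alpha\in(0,1]$. The unlabeled distribution is $P_u=\alpha P_p+(1-\alpha)P_n$, and the true label is $y(x)=\mathbb I[x\in C]$. We identify a classifier $h$ with the set it labels positive, and write
$$\mathrm{err}(h)=\alpha\,(1-P_p(h))+(1-\alpha)P_n(h).$$

An algorithm is *efficient* if it works on every instance, runs in time $\mathrm{poly}(d,1/\epsilon)$, and returns any classifier as a circuit. A PvN learner receives labeled draws from $P_u$ and must achieve $\mathbb E\,\mathrm{err}(h)\le\epsilon$. In the following four tasks, the algorithm receives only draws from $P_p$ and $P_u$.

- **PU learning:** achieve $\mathbb E\,\mathrm{err}(h)\le\epsilon$.
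- **Pure bin:** with probability $9/10$, return $h$ with $P_p(h)\ge 1/\mathrm{poly}(d,1/\epsilon)$ and $P_u(h)\le(\alpha+\epsilon)P_p(h)$.
- **MPE:** with probability $2/3$, return $\widehat\alpha$ with $|\widehat\alpha-\alpha|\le\epsilon$.
- **Detection:** accept with probability at least $2/3$ if $\alpha\le1-\epsilon$, and at most $1/3$ if $\alpha=1$.

All proofs appear in the appendices. We repeatedly use the following normalization, whose selection rule follows [3].

**Lemma 1.**

*(a) Replacing $P_u$ by $(P_u+P_p)/2$ gives an instance with prior $(1+\alpha)/2$. The original error of any $h$ is at most twice its new error.*

*(b) If $\alpha\ge1/2$, then $R(h)=P_u(h)+2(1-P_p(h))$ satisfies $\mathrm{err}(h)\le R(h)-\alpha\le3\,\mathrm{err}(h)$.*

*(c) A PU learner that is told $\alpha$, and has expected error $\epsilon$ whenever $\alpha\ge1/2$, yields a PU learner with expected error $O(\epsilon)$ for every unknown $\alpha$. The overhead is polynomial.*

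When $\alpha\ge1/2$, we pool the two sources. A *flagged draw* $(x,s)$ consists of a fair bit $s$, with $x\sim P_p$ if $s=1$ and $x\sim P_u$ otherwise. The point $x$ has law $\mu=(P_p+P_u)/2$, and
$$g(x):=\Pr[s=1\mid x]=c\,y(x),\qquad c=\frac1{1+\alpha}\in\Big[\frac12,\frac23\Big].\tag{1}$$

## 4 Mixture Proportion Estimation

In this section, we show that MPE can be intractable where supervised learning is easy. The *subspace class* $\mathcal S$ consists of the sets $\mathbb F_q^n\setminus V$, where $q$ is a prime known to the learner and $V$ is a proper linear subspace. Over $\mathbb F_2$, these concepts are disjunctions of parities.

In the learning parity with noise problem $\mathrm{LPN}(\eta)$, we observe pairs $(u,\langle u,w\rangle+e)$. The secret $w$ and the vectors $u$ are uniform in $\mathbb F_2^n$, and the errors $e$ are independent Bernoulli$(\eta)$ bits. The problem is *hard* if no polynomial-time algorithm distinguishes such pairs from uniform ones with non-negligible advantage.

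**Theorem 1.** *The class $\mathcal S$ has an efficient PvN learner. It has no efficient algorithm for detection or MPE if either of the following holds:*

*(A) For every constant $\gamma$, the worst-case lattice problem GapSVP with approximation factor $n^\gamma$ has no polynomial-time quantum algorithm.*

*(B) $\mathrm{LPN}(\eta)$ is hard for every constant $\eta\in(0,1/2)$.*

The obstacle is purely computational. There are $2^{\mathrm{poly}(d)}$ subspaces, so by Lemma 1, minimizing an empirical version of $R$ succeeds with polynomially many examples. This minimization would be efficient if $\mathrm P=\mathrm{NP}$, so some assumption is needed.

Theorem 1 concerns inverse-polynomial accuracy. With a smaller LPN noise rate, every nontrivial guarantee fails.

**Theorem 2.** *Assume that $\mathrm{LPN}(1/\log^2n)$ is hard, and fix $\alpha\in(0,1)$. For infinitely many $d$ there is a random subspace $V\subset\mathbb F_2^d$ with the following properties. Let $P_n$ be uniform on $V$ and $P_p$ uniform off $V$. Give a polynomial-time algorithm draws from $P_p$ and $P_u$, together with $\lfloor d-\sqrt d\rfloor$ labeled negatives.*

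*(a) It cannot distinguish these data from data generated with prior $1$.*

*(b) Even if it knows $\alpha$, for every constant $\gamma$ its output $h$ satisfies $|P_p(h)-P_n(h)|\le d^{-\gamma}$ with probability $1-o(1)$.*

*By contrast, $d$ labeled negatives span $V$ with probability $1-o(1)$.*

Part (b) gives $\mathrm{err}(h)\ge\min(\alpha,1-\alpha)-o(1)$. It also gives $P_u(h)/P_p(h)=1-o(1)$ for every trained bin of inverse-polynomial mass. So although the entire positive class is a pure bin, the ratio that BBE estimates stays near $1$, whatever the architecture, loss or discarding schedule.

Both theorems rest on the following lemma.

**Lemma 2.** *Fix $w\in\mathbb F_q^n$. Let $M$ have rows $(u_i,\langle u_i,w\rangle+e_i)$ for $i\le k$, where the $u_i$ are uniform, the $e_i$ are i.i.d., and all are independent. Let $A$ be a uniform invertible $k\times k$ matrix. Put*
$$V=\{X\in\mathbb F_q^{k\times(n+1)}:Xv=0\},\qquad v=(-w,1),$$
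*and let $P_n$ and $P_p$ be uniform on $V$ and off $V$. Then*
$$AM\sim\alpha P_p+(1-\alpha)P_n,\qquad 1-\alpha=\Pr[e_1=0]^k.$$
*Moreover, $P_p$ is at total variation distance $q^{-k}$ from uniform. If $M$ is instead uniform, so is $AM$.*

## 5 PU-Learning

We now show that the difficulty of PU learning always coincides with that of MPE.

**Theorem 3.** *For every concept class, the following are equivalent:*

1. *efficient PU learning with $\alpha$ known;*
2. *efficient PU learning with $\alpha$ unknown;*
3. *efficient training of a pure bin;*
4. *efficient MPE;*
5. *efficient detection.*

**Corollary 1.** *Under (A) or (B), the class $\mathcal S$ has no efficient PU learner, even with $\alpha$ known. In particular, $\mathrm{POSEX}\ne\mathrm{PAC}$.*

The main step is from detection to learning. Conditioning both sources on a bin gives another instance of the same concept. If the bin contains both classes, the detector notices. Its decision must then depend on the individual unlabeled inputs, and freezing all but one of them gives a weak classifier.

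> **Algorithm 1: Transform-Estimate-Merge**
>
> **Input:** flagged draws, and a detector for accuracy $\epsilon\le1/3$ that uses $m$ draws from each source.
>
> Set $\kappa=\epsilon^2/(41m^2)$, $J=\lceil(\kappa\epsilon)^{-1/2}\rceil$, $N=\lceil8(J+1)/(\kappa\epsilon)\rceil$ and $f\equiv0$. Repeat $\lceil\kappa^{-1}\ln(1/\epsilon)\rceil$ times:
>
> 1. *Transform.* For each level set $S$ of $f$, take $N$ fresh flagged draws and keep those in $S$. If fewer than $2m$ have $s=1$ or fewer than $m$ have $s=0$, set $h_S=\emptyset$. Otherwise choose $j\in\{1,\dots,m\}$ uniformly. Fill the detector's unlabeled slots $1,\dots,j-1$ with draws having $s=0$. Fill its positive slots and its unlabeled slots $j+1,\dots,m$ with draws having $s=1$. Fix its coins, and let $h_S$ be the set of $x$ on which it accepts when slot $j$ holds $x$.
> 2. *Estimate.* Split each $S$ by $h_S$. From $N$ fresh flagged draws, compute the mean flag in each piece, using $0$ for an empty piece.
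> 3. *Merge.* Let $f$ be these means, rounded to the nearest multiple of $1/J$.
>
> **Output:** $h=\{f\ge1/4\}$.

**Comparison with (TED)$^n$.** Both procedures alternate between fitting a classifier and measuring proportions in its bins. (TED)$^n$ removes high-scoring unlabeled points, so a negative among them no longer contributes to training. Algorithm 1 keeps every bin under examination, which is what allows a guarantee for every distribution.

**Statistical query learners.** A statistical query (SQ) algorithm sees only expectations of bounded functions, up to an inverse-polynomial tolerance [19]. Gradient methods that tolerate inverse-polynomial errors in their gradients are examples. For such learners there is no superpolynomial gap.

**Proposition 1.** *Every class with an efficient supervised SQ learner has an efficient PU learner that makes only statistical queries to $P_p$ and $P_u$ and knows nothing about $\alpha$. That is, $\mathrm{POSQ}=\mathrm{SQ}$.*

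This was known given a lower bound on $\alpha$, with running time polynomial in its inverse [3]. The simple observation in Lemma 1(a) removes that condition.

## 6 A Barrier for Generic Cryptography

Theorem 1 uses specific algebraic assumptions. Hardness of learning usually follows from generic ones, for instance by hiding the labels behind a pseudorandom function or an encryption scheme [20]. One might try to arrange that clean labels reveal the key while PU data do not. We show that no black-box construction achieves this.

Let $\mathcal O$ be one of two families of oracles, each on a finite set $Z$ of possible queries.

- **Functions:** all maps from $Z$ to a fixed finite set containing $0$.
- **Encryption:** all bit-encryption schemes $(\mathsf{Gen},\mathsf{Enc},\mathsf{Dec})$ on fixed key and ciphertext spaces with $\mathsf{Dec}(sk,\mathsf{Enc}(\mathsf{Gen}(sk),b,r))=b$ for all $sk,b,r$.

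Reserve one public key $\bot$ and two ciphertexts $\bot_0,\bot_1$. Call a scheme *regular* if it has the following properties:

- $\mathsf{Gen}$ is injective and avoids $\bot$.
- For $pk\ne\bot$, the map $\mathsf{Enc}(pk,\cdot,\cdot)$ is injective and avoids $\bot_0,\bot_1$.
- $\mathsf{Enc}(\bot,b,r)=\bot_b$ and $\mathsf{Dec}(sk,\bot_b)=b$.

A random regular scheme is the usual ideal scheme with three unused symbols. In the first family, every oracle counts as regular.

A concept is now a deterministic procedure with oracle access. A *predictor* receives training data and a test point, and outputs a label.

**Theorem 4.** *Suppose that every concept makes at most $\ell$ queries per input. Let $L$ be a supervised predictor that uses $m$ examples and at most $\ell$ queries. Suppose that $L$ errs with probability at most $\epsilon$ for every oracle in $\mathcal O$, every concept and every distribution.*

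*Then there is a PU predictor that does not know $\alpha$, uses $\mathrm{poly}(m,\ell,\log|Z|,1/\epsilon)$ examples and queries, and errs with probability $O(\epsilon)$ for every regular oracle and every instance.*

The theorem bounds queries and not running time, which is what a black-box barrier requires. A *fully black-box* separation [21] would have two parts. The first is a class with a PvN learner that is correct for every implementation of the primitive. The second is an efficient reduction that breaks the primitive given oracle access to any PU predictor.

Composed with Theorem 4, the reduction would make polynomially many queries. But random functions are one-way, and ideal schemes are secure, against such algorithms regardless of their running time [16, 22]. We obtain:

**Corollary 2.** *There is no fully black-box separation of PU learning from PvN learning based on one-way functions or on public-key encryption.*

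The proof uses the flags only through the next lemma.

**Lemma 3.** *Let $x\sim\nu$ and $\Pr[s=1\mid x]=c_0+c\,y(x)$, where $c_0\in[0,1]$ and $c\in(0,1]$ are known. Let $\phi$ be a known $[0,1]$-valued function of $m$ labeled points, and let $\tau,\delta\in(0,1/2)$. From $O\big(m^2(c\tau)^{-2}\log(1/\delta)\big)$ independent pairs $(x,s)$, one can estimate*
$$\mathbb E\,\phi\big((x_1,y(x_1)),\dots,(x_m,y(x_m))\big)$$
*to within $\tau$ with probability $1-\delta$.*

Random classification noise of known rate $\eta<1/2$ is the case $c_0=\eta$, $c=1-2\eta$. Theorem 4 and Corollary 2 therefore hold for that model too, with polynomial dependence on $1/(1-2\eta)$.

## 7 Conclusion and Future Work

We showed that, under standard assumptions, PU learning is strictly harder than supervised learning. The whole difficulty is already present in estimating the mixture proportion, or equivalently in training one small pure bin. It does not affect statistical query learners, and it cannot be built from one-way functions or encryption used as black boxes.

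Two questions remain. We do not know whether the fixed-prior hardness in Theorem 2 follows from worst-case lattice assumptions. Also, the polynomial overheads in Theorem 3 and Proposition 1 are large, and determining their optimal degrees would bear more directly on the gaps seen in practice.

## References

[1] S. Garg, Y. Wu, A. Smola, S. Balakrishnan, Z. C. Lipton. Mixture proportion estimation and PU learning: A modern approach. NeurIPS 2021.

[2] F. Denis. PAC learning from positive statistical queries. ALT 1998.

[3] F. Denis, R. Gilleron, F. Letouzey. Learning from positive and unlabeled examples. Theoretical Computer Science 348, 2005. Earlier version in ALT 2000.

[4] B. Liu, W. S. Lee, P. S. Yu, X. Li. Partially supervised classification of text documents. ICML 2002.

[5] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR 11, 2010.

[6] C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. AISTATS 2015.

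[7] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. NeurIPS 2016.

[8] F. Mansouri, S. Zilles, S. Ben-David. Active learning from positive and unlabeled examples. arXiv:2602.02081, 2026.

[9] H. Ramaswamy, C. Scott, A. Tewari. Mixture proportion estimation via kernel embedding of distributions. ICML 2016.

[10] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM 50, 2003.

[11] Y. Dodis, Y. T. Kalai, S. Lovett. On cryptography with auxiliary input. STOC 2009.

[12] A. Chen, A. De, A. Vijayaraghavan. Learning a mixture of two subspaces over finite fields. ALT 2021.

[13] S. Vadhan. On learning vs. refutation. COLT 2017.

[14] Y. Mansour, D. McAllester. Boosting using branching programs. JCSS 64, 2002.

[15] A. Kalai, R. Servedio. Boosting in the presence of noise. JCSS 71, 2005.

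[16] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

[17] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS 2013.

[18] Sanjam Garg, S. Gunn, M. Wang. Black-box crypto is useless for pseudorandom codes. 2025.

[19] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM 45, 1998.

[20] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM 41, 1994.

[21] O. Reingold, L. Trevisan, S. Vadhan. Notions of reducibility between cryptographic primitives. TCC 2004.

[22] Y. Gertner, S. Kannan, T. Malkin, O. Reingold, M. Viswanathan. The relationship between public key encryption and oblivious transfer. FOCS 2000.

[23] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM 56, 2009.

## Appendix A. Proofs from Section 3

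**Proof of Lemma 1.** (a) The new unlabeled distribution equals $\frac{1+\alpha}2P_p+\frac{1-\alpha}2P_n$, and it dominates $P_u/2$.

(b) We have $R(h)-\alpha=(2-\alpha)(1-P_p(h))+(1-\alpha)P_n(h)$. For $\alpha\in[1/2,1]$, we also have $\alpha\le2-\alpha\le3\alpha$.

(c) By (a), assume $\alpha\ge1/2$. Suppose the learner uses at most $m$ draws. Run it, within its resource bounds, for each guess $a$ on a grid of mesh $\epsilon/m$ in $[1/2,1]$ that contains $1$.

For the guess nearest to $\alpha$, the data are within total variation $\epsilon$ of data with prior $a$. The errors of a classifier under the two priors differ by at most $\epsilon$. This run therefore has expected error at most $3\epsilon$.

Estimate $R$ for all candidates to within $\epsilon$, with failure probability $\epsilon$, and return the minimizer. By (b), its expected error is at most $3\cdot3\epsilon+2\epsilon+\epsilon$. ∎

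## Appendix B. Proofs from Section 4

**Proof of Lemma 2.** Given $e=(e_1,\dots,e_k)$, the matrix $M$ is uniform on $\{X:Xv=e\}$. Given also $A$, the matrix $AM$ is uniform on $\{X:Xv=Ae\}$.

If $e=0$, this law is $P_n$. If $e\ne0$, then $Ae$ is uniform among nonzero vectors. All fibers of $X\mapsto Xv$ have equal size, so $AM\sim P_p$. The subspace $V$ has uniform measure $q^{-k}$, which gives the distance claim. Finally, multiplication by $A$ is a bijection, so it preserves the uniform law. ∎

**Proof of Theorem 1.** *Supervised learning.* Label a point negative exactly when it lies in the span of the negative training examples. This rule never errs on a positive. Among $m+1$ draws, the negatives lying outside the span of the other negatives are linearly independent, so there are at most $n$ of them. By exchangeability, the expected error with $m$ examples is at most $n/(m+1)$.

*Hardness.* MPE at accuracy $\epsilon/3$ gives detection, so suppose that a detector runs in time $(d/\epsilon)^\gamma$ for an integer $\gamma\ge1$. Given challenge pairs, use the matrices $AM$ of Lemma 2 as unlabeled draws, and uniform matrices as positive draws.

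Suppose that the detector takes $o(q^k)$ draws. For noisy linear pairs, its input is then within total variation $o(1)$ of an instance with $1-\alpha=\Pr[e_1=0]^k$. For uniform pairs, its input is within $o(1)$ of an instance with $\alpha=1$. If $\epsilon\le\Pr[e_1=0]^k$, it distinguishes the two cases with advantage at least $1/3-o(1)$. It remains to choose parameters.

*Under (B).* Take $q=2$ and a constant $\eta\in(0,1/2)$ with $(1-\eta)^{-\gamma}\le\sqrt2$. Put $k=\lceil4\gamma\log_2n\rceil$ and $\epsilon=(1-\eta)^k$. Since $d=k(n+1)$, the running time is at most $d^\gamma2^{k/2}$. This is polynomial in $n$. It is also $o(2^k)$, because $d^\gamma=o(n^{2\gamma})$ and $n^{2\gamma}\le2^{k/2}$. This contradicts the hardness of $\mathrm{LPN}(\eta)$.

*Under (A).* We use the following theorem of Regev [23, Theorem 1.1 and Section 4]. Let $q\le\mathrm{poly}(n)$ be prime and let $2\sqrt n<\sigma<q$. Draw $e$ from the density $\sigma^{-1}\exp(-\pi t^2/\sigma^2)$, round it to the nearest integer, and reduce it modulo $q$. If pairs $(u,\langle u,w\rangle+e)$ with a uniform secret $w$ can be efficiently distinguished from uniform pairs, then GapSVP with factor $\widetilde O(nq/\sigma)$ has a polynomial-time quantum algorithm.

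Take $\sigma=3\sqrt n$ and $k=1$. Then
$$\Pr[e=0]\ge\frac{\exp(-\pi/36)}{3\sqrt n}\ge\frac1{4\sqrt n}=:\epsilon.$$
Choose a prime $q\in[n^{3\gamma},2n^{3\gamma}]$. Then $d=O(n\log n)$, so for large $n$ the running time is at most $n^{2\gamma}=o(q)$. This contradicts (A). ∎

**Proof of Theorem 2.** Apply Lemma 2 with $q=2$, $\eta=1/\log^2n$ and $k=\lceil\log^{3/2}n\rceil$. This gives a subspace $V_0$ of codimension $k$ in dimension $d_0=k(n+1)$. Its prior is $\alpha_0\le k\eta=o(1)$, and $2^{-k}$ is negligible in $n$.

For large $n$ we have $\alpha_0<\alpha$. Replace each unlabeled draw by a uniform point with probability $(\alpha-\alpha_0)/(1-\alpha_0)$, and use uniform points as positives. Up to negligible total variation, this simulates the instance for $V_0$ with prior $\alpha$.

To supply labeled negatives, put $t=d_0^2$ and $d=d_0+t$, so that $t\ge d-\sqrt d$. Choose a uniform invertible map $B$ of $\mathbb F_2^d$, and let $V=B(V_0\oplus\mathbb F_2^t)$. Replace each draw $x$ by $B(x,z)$, with a fresh uniform $z\in\mathbb F_2^t$. This maps the two classes for $V_0$ to the two classes for $V$, and their laws depend on $B$ only through $V$.

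As labeled negatives, use the images under $B$ of the $t$ new basis vectors. Given $V$, they form a uniform linearly independent $t$-tuple in $V$. Since $\dim V=t+kn$, this tuple is within total variation $2^{-kn}$ of $t$ independent draws from $P_n$.

If the challenge pairs are uniform, the same simulation produces *null data*: both sources are uniform and independent of the labeled vectors. By the LPN assumption, the real data are indistinguishable from null data. Data with prior $1$ are statistically close to null data, which proves (a).

For (b), run the algorithm and estimate $P_p(h)-P_u(h)$ from polynomially many further draws. Accept if the estimate exceeds $(1-\alpha)d^{-\gamma}/2$ in absolute value. On null data this test accepts with probability $o(1)$, so the same holds on real data. On real data, $P_p(h)-P_u(h)=(1-\alpha)(P_p(h)-P_n(h))$, and (b) follows by Hoeffding's inequality.

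Finally, $V$ has fewer than $2^{d-k}$ hyperplanes. Each contains $d$ independent negatives with probability $2^{-d}$. So $d$ negatives span $V$ with probability at least $1-2^{-k}$. ∎

## Appendix C. Proofs from Section 5

**Proof of Theorem 3.** Statement 2 trivially implies statement 1, and Lemma 1(c) gives the converse.

*2 implies 3.* Run the learner on the instance of Lemma 1(a), with accuracy $\epsilon/100$. With probability $9/10$, its error there is at most $\epsilon/10$. Then $P_p(h)\ge1-\epsilon/5\ge1/2$ and $(1-\alpha)P_n(h)\le\epsilon/5\le\epsilon P_p(h)$. Hence $P_u(h)\le(\alpha+\epsilon)P_p(h)$.

*3 implies 4.* Every $h$ satisfies $P_u(h)\ge\alpha P_p(h)$. So a pure bin at accuracy $\epsilon/2$ has $P_u(h)/P_p(h)\in[\alpha,\alpha+\epsilon/2]$. The denominator is inverse-polynomial, so polynomially many fresh draws estimate this ratio to within $\epsilon/2$.

*4 implies 5.* Estimate $\alpha$ to within $\epsilon/3$, and accept if $\widehat\alpha\le1-\epsilon/2$.

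*5 implies 2.* By Lemma 1(a), assume $\alpha\ge1/2$. We analyze one round of Algorithm 1, conditionally on the current $f$.

For a level set $S$ with $\mu(S)>0$, let $g_S$ be the mean of $g$ on $S$. By (1), $g$ takes only the values $0$ and $c$, so its variance on $S$ is $g_S(c-g_S)$. Put
$$\mathcal E(f)=\mathbb E_\mu(f-g)^2,\qquad W=\sum_S\mu(S)\,g_S(c-g_S)\le\mathcal E(f).$$
Call $S$ *mixed* if $\mu(S)\ge\epsilon/(J+1)$ and $g_S(c-g_S)\ge\epsilon$. There are at most $J+1$ level sets, so
$$\sum_{S\text{ mixed}}\mu(S)\ge W-2\epsilon.\tag{2}$$

**Part 1: splitting a mixed bin makes progress.** For a mixed $S$, we have $g_S\ge\epsilon$, $c-g_S\ge\epsilon$ and $1-g_S\ge1/3$. Conditioning on $S$ gives an instance of the same concept, with sources $P_p^S,P_u^S$ and prior $\alpha_S=\alpha g_S/(1-g_S)$. This prior satisfies
$$1-\alpha_S=\frac{c-g_S}{c(1-g_S)}\ge\epsilon.$$

For either value of the flag, a draw has that flag and lands in $S$ with probability at least $\epsilon^2/(J+1)$. Each expected count is therefore at least $328m$. By Chebyshev's inequality, Step 1 finds enough draws with probability at least $1/2$. Given the counts, the retained draws are independent samples from $P_p^S$ and $P_u^S$.

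Let $a_j$ be the detector's acceptance probability when its first $j$ unlabeled inputs come from $P_u^S$ and all other inputs come from $P_p^S$. Then $a_0\le1/3$ and $a_m\ge2/3$. Given enough draws,
$$\mathbb E\big[P_u^S(h_S)-P_p^S(h_S)\big]=\frac1m\sum_{j=1}^m(a_j-a_{j-1})\ge\frac1{3m}.$$

Splitting $S$ by $h_S$ lowers the conditional variance of $g$ by $\mathrm{Cov}_S(g,h_S)^2/\mathrm{Var}_S(h_S)$, read as $0$ for a trivial split. This is at least $4\,\mathrm{Cov}_S(g,h_S)^2$. Moreover,
$$\mathrm{Cov}_S(g,h_S)=\mathrm{Cov}_S(s,h_S)=g_S(1-g_S)\big(P_p^S(h_S)-P_u^S(h_S)\big).$$
By Jensen's inequality, the expected decrease is at least
$$\frac12\cdot4\cdot\Big(\frac\epsilon3\Big)^2\Big(\frac1{3m}\Big)^2\ge\kappa.$$

No split increases the variance. Let $W'$ be the analogue of $W$ for the pieces. By (2), $\mathbb EW'\le W-\kappa(W-2\epsilon)$.

**Part 2: estimating and merging lose little.** Let $f'$ be the next score. It is constant on each piece $S'$, so
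$$\mathcal E(f')=W'+\sum_{S'}\mu(S')\big(f'(S')-g_{S'}\big)^2.$$
If $S'$ receives $N'$ draws, the mean squared error of its estimate is at most $1/(N'+1)$. For binomial $N'$, we have $\mathbb E[1/(N'+1)]\le1/(N\mu(S'))$. There are at most $2(J+1)$ pieces, and rounding moves each value by at most $1/(2J)$. The sum therefore has expectation at most
$$\frac{4(J+1)}N+\frac1{2J^2}\le\kappa\epsilon.$$

**Part 3: convergence.** The two parts give $\mathbb E\,\mathcal E(f')\le(1-\kappa)\mathcal E(f)+3\kappa\epsilon$. Initially $\mathcal E\le1$, so the final score has $\mathbb E\,\mathcal E(f)\le4\epsilon$.

Since $c\ge1/2$, every misclassified point has $|f-g|\ge1/4$. Since $P_u\le2\mu$, we conclude that $\mathbb E\,\mathrm{err}(h)\le128\epsilon$. The output circuit contains at most $J+1$ copies of the detector per round, so it has polynomial size. Rescaling $\epsilon$ completes the proof. ∎

Corollary 1 follows from Theorems 1 and 3.

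**Proof of Proposition 1.** A query to $(P_u+P_p)/2$ can be answered by one query to each source. By Lemma 1(a), we may therefore assume $\alpha\ge1/2$. For any $\phi$ with values in $[-1,1]$,
$$\mathbb E_{P_u}\phi(x,y(x))=\mathbb E_{P_u}\phi(x,0)+\alpha\big(\mathbb E_{P_p}\phi(x,1)-\mathbb E_{P_p}\phi(x,0)\big).$$

Let the supervised learner have tolerance $\tau$. For each guess $a$ on a grid of mesh $\tau/8$ in $[1/2,1]$, run it within its time bound. Answer its queries by the formula above, with $a$ in place of $\alpha$ and with each expectation queried to tolerance $\tau/8$.

For the nearest guess, every answer is within $5\tau/8$ of the truth, so that run has expected error at most $\epsilon$. Evaluate $R$ on all candidates to within $\epsilon$, and return the minimizer. By Lemma 1(b), its expected error is at most $5\epsilon$. ∎

## Appendix D. Proofs from Section 6

**Proof of Lemma 3.** Averaging over permutations, we may assume that $\phi$ is symmetric. For a function $\varphi$ of one labeled point, define
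$$(\Lambda\varphi)(x,s)=\Big(1-\frac{s-c_0}c\Big)\varphi(x,0)+\frac{s-c_0}c\,\varphi(x,1).$$
Then $\mathbb E[(\Lambda\varphi)(x,s)\mid x]=\varphi(x,y(x))$ and $\|\Lambda\varphi\|_\infty\le(3/c)\|\varphi\|_\infty$.

Let $\psi$ be the result of applying $\Lambda$ to every argument of $\phi$. Take $r=\lceil72m^2/(c\tau)^2\rceil$ draws, and average $\psi$ over all their $m$-subsets. This estimate is unbiased.

Although $\psi$ can be exponentially large, the average has small variance. Two subsets sharing $j$ draws have covariance $\mathrm{Var}(\psi_j)$, where $\psi_j$ is the conditional expectation of $\psi$ given those draws. Integrating out an argument undoes $\Lambda$ in that argument. So $\psi_j$ is a $[0,1]$-valued function with $\Lambda$ applied only $j$ times, and $|\psi_j|\le(3/c)^j$.

Disjoint subsets have covariance zero. Two random $m$-subsets share at least $j$ draws with probability at most $\binom mj(m/r)^j\le(m^2/r)^j$. The variance is thus at most
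$$\sum_{j\ge1}\Big(\frac{9m^2}{c^2r}\Big)^j\le\frac{\tau^2}4.$$
By Chebyshev's inequality, the estimate is within $\tau$ with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ independent repetitions. ∎

**Proof of Theorem 4.** The conversion in Lemma 1(c) multiplies the numbers of examples and queries by a polynomial. So we may assume that $\alpha\ge1/2$ is known, and work with flagged draws. Fix a regular oracle $O$ and the target concept.

The plan is to simulate $L$ against a made-up oracle, and to correct that oracle wherever $L$ is likely to look.

**Part 1: completing a partial oracle.** For a table $\rho$ of true query-answer pairs, we define an oracle $O_\rho\in\mathcal O$ that agrees with $\rho$ and is determined by $\rho$ alone.

For functions, answer $0$ outside $\rho$. Let $Q(x)$ be the set of queries that the concept makes on $x$ under $O$.

For encryption, answer queries outside $\rho$ as follows.

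- $\mathsf{Gen}(sk)=\bot$ and $\mathsf{Enc}(pk,b,r)=\bot_b$.
- $\mathsf{Dec}(sk,ct)=b$ if $ct=\bot_b$, or if $\rho$ contains both $\mathsf{Gen}(sk)=pk$ and $\mathsf{Enc}(pk,b,r)=ct$ for some $pk,r$. Otherwise $\mathsf{Dec}(sk,ct)=0$.

If there are several key lengths, treat each separately. To check correctness, encrypt $b$ under the key that $O_\rho$ generates from $sk$. If the result is $\bot_b$, it decrypts to $b$. Otherwise the encryption is recorded in $\rho$ and its public key is not $\bot$. The key generation is then recorded too, and decryption again returns $b$.

In this case, let $Q(x)$ contain the concept's queries on $x$. For each $\mathsf{Enc}(pk,b,r)=ct$ among them with $pk=\mathsf{Gen}(sk)$, also include the query $\mathsf{Dec}(sk,ct)$. Since $\mathsf{Gen}$ is injective, this at most doubles the size. Modify $L$ so that it queries $\mathsf{Gen}(sk)$ before each $\mathsf{Dec}(sk,\cdot)$. After doubling $\ell$, it bounds both $|Q(x)|$ and the number of queries of $L$.

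Let $\sigma$ be a table of true answers, which we identify with its set of queries. For a list $Y$ of points, put $Q(Y)=\bigcup_{x\in Y}Q(x)$. Let $\rho$ consist of $\sigma$ and the true answers on $Q(Y)$. Two properties hold in both families:

- **(P1)** Under $O_\rho$, the concept gives the points of $Y$ their true labels.
- **(P2)** If a run of $L$ with $O_\sigma$ makes no query in $Q(Y)\setminus\sigma$, then the run with $O_\rho$ is identical.

Only (P2) for encryption needs proof. Consider the first query with different answers. It lies outside $\sigma\cup Q(Y)$. It must then be some $\mathsf{Dec}(sk,ct)$ whose $\mathsf{Gen}$ and $\mathsf{Enc}$ entries are both in $\rho$ but not both in $\sigma$. The $\mathsf{Enc}$ entry is not in $Q(Y)$, since otherwise $\mathsf{Dec}(sk,ct)$ would be. Hence $\mathsf{Gen}(sk)\in Q(Y)\setminus\sigma$. But $L$ has already made that query, a contradiction.

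**Part 2: labeling a finite pool.** For now, suppose that we know a pool of $M$ points, with uniform distribution $\nu$. Suppose also that we can draw independent points from $\nu$, with fresh flags obeying (1). Put
$$K=\Big\lceil\frac{(m+1)^2}\epsilon\Big\rceil,\qquad\tau=\frac\epsilon{2K\ell},\qquad T=\Big\lceil\frac1{\tau\epsilon}\Big\rceil.$$

For a table $\sigma$, consider the following experiment. Draw $Y=(x_0,\dots,x_{K-1})$ independently from $\nu$. Run $L$ with oracle $O_\sigma$, correctly labeled training points $x_1,\dots,x_m$, and test point $x_0$.

Let $\pi(x)$ be the probability that $L$ outputs $1$ when $x_0=x$. Let $p_j(x,b,z)$ be the probability that $L$ queries $z$ when slot $j$ is set to the point $x$ with label $b$. Each is the mean of a known $[0,1]$-valued function of at most $m+1$ correctly labeled draws. Evaluating these functions needs no access to $O$.

Start with $\sigma$ empty and perform $T$ rounds of the following two steps.

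1. Using fresh draws and Lemma 3, estimate every $\pi(x)$ and every $p_j(x,b,z)$ to within $\tau/4$. There are at most $3KM|Z|$ quantities, and the same draws serve for all of them. Allow total failure probability $\epsilon/T$.
2. Query $O$ at each $z$ for which some estimate of $p_j(x,b,z)$ is at least $\tau/2$, and add the answers to $\sigma$.

Output the average $\bar\pi$ of the $T$ estimates of $\pi$, each clipped to $[0,1]$.

With probability $1-\epsilon$, all estimates are accurate. Then each $z$ with some $p_j(x,b,z)\ge\tau$ is queried, and each queried $z$ has some $p_j(x,b,z)\ge\tau/4$. Since $\sum_zp_j(x,b,z)\le\ell$, a round makes at most $8KM\ell/\tau$ queries. We abort if a round asks for more. The total number of draws is
$$n_0=O\big(Tm^2\tau^{-2}\log(TKM|Z|/\epsilon)\big).$$

Call a round *good* if, in its experiment, $L$ queries an element of $Q(Y)\setminus\sigma$ with probability at most $\epsilon$.

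**Part 3: good rounds predict well.** Fix $Y$, and let $\rho$ be as in Part 1. By (P1), the guarantee of $L$ applies to the oracle $O_\rho$ and the uniform distribution on $Y$, with the true labels.

Under that distribution, the training and test points are selected by $m+1$ independent uniform indices. These are distinct with probability at least $1-(m+1)^2/(2K)\ge1/2$. Conditionally on being distinct, the error probability is therefore at most $2\epsilon$.

Now average over $Y$. Its entries are exchangeable and $\rho$ does not depend on their order, so we may take the indices to be $0,\dots,m$. By (P2), replacing $O_\rho$ by $O_\sigma$ changes the output with probability at most $\epsilon$. Hence a good round has $\mathbb E_\nu|\pi-y|\le3\epsilon$.

**Part 4: few rounds are bad.** Assume that all estimates are accurate. Define
$$\Phi=\mathbb E_{x\sim\nu}|Q(x)\setminus\sigma|.$$
This potential starts at no more than $\ell$ and never increases. In a bad round, a union bound gives a slot $j$ with
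$$\mathbb E_{x\sim\nu}\sum_{z\in Q(x)\setminus\sigma}p_j(x,y(x),z)>\frac\epsilon K=2\ell\tau.$$

Terms smaller than $\tau$ contribute at most $\ell\tau$. Every other term is at most $1$, and its $z$ is added to $\sigma$ in this round. So $\Phi$ drops by more than $\ell\tau$, and at most $1/\tau\le\epsilon T$ rounds are bad.

Adding the contributions of good rounds, estimation error, bad rounds and failure,
$$\mathbb E\,\mathbb E_\nu|\bar\pi-y|\le3\epsilon+\tau/4+\epsilon+\epsilon\le6\epsilon.$$

**Part 5: predicting at a new point.** Since $n_0$ depends only logarithmically on $M$, some $M=\mathrm{poly}(m,\ell,\log|Z|,1/\epsilon)$ satisfies $(n_0+1)^2\le\epsilon M$. Form the pool from $M-1$ flagged draws, and insert the test point at a uniformly random position. Simulate each draw from $\nu$ by choosing a uniform position and reading its flag.

Suppose that the test point has law $\mu$. Given the points of the pool, the test position is uniform, and the flags are independent and obey (1). The simulation therefore agrees with Part 2 unless a position repeats or equals the test position. This has probability at most $(n_0+1)^2/M\le\epsilon$.

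Predict $1$ at the test point $x$ with probability $\bar\pi(x)$. The error probability is at most $7\epsilon$ under $\mu$, and hence at most $14\epsilon$ under $P_u\le2\mu$. The predictor uses fewer than $M$ examples and at most $8TKM\ell/\tau$ queries. ∎
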